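# A sharp fourth-root threshold for averaging times in monotone split equilibrium and fixed point problems of nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast the averaging times may vanish in the extragradient method of Arfat et al. for split equilibrium problems and fixed point problems of nonexpansive semigroups in Hilbert spaces. Let the times be $n^{-p}$, let the other parameters be constant, and assume the usual continuity and step size conditions. For monotone bifunctions, the method converges weakly to a solution of every solvable problem if and only if $p\le 1/4$, whereas in finite dimensions the critical exponent is $1/2$. The counterexample uses only a plane rotation group and one inverse strongly monotone operator. If the parameters may have relative increments $O(n^{-\kappa})$, $0<\kappa\le1$, and the resolvent parameters may be unbounded, the critical exponent is $\kappa/4$. If the first bifunction is only pseudomonotone with respect to its solution set, no exponent $p>0$ guarantees convergence.

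**MSC:** Primary 47H05; 47H20; 47J25; secondary 65K15

**Keywords:** Extragradient method; Split equilibrium problem; Nonexpansive semigroup; Averaging time; Weak convergence; Counterexample

## 1 Introduction

Common fixed points of a nonexpansive semigroup $\{T(t)\}$ are often computed through the means $\frac1t\int_0^tT(s)x\,ds$. A lemma of Shimizu and Takahashi [16] shows that these means are almost fixed when $t$ is large. Long means are expensive, since each requires a long trajectory of an evolution equation. It is therefore natural to ask how short they can be.

In 2017, Dinh et al. [9] combined an extragradient step with a resolvent step to solve split equilibrium and fixed point problems of nonexpansive mappings. In 2020, Arfat et al. [3] extended the method to two semigroups, with averaging times $t_n$ and $s_n$. As printed, their condition (C2) asks that these times tend to zero. Their proof invokes the lemma of [16], which needs times tending to infinity, so the condition is presumably a misprint. We study the problem it raises: for which vanishing times is their weak convergence theorem true? Our examples do not affect the theorem for $t_n,s_n\to\infty$.

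Vanishing times have been considered for other schemes. Suzuki [17] used them in an implicit anchored iteration, and Akiyama and Suzuki [1] obtained a necessary and sufficient condition for that scheme. Saejung [15] corrected a result on hybrid projection methods with such times. The closest model for our question is the proximal point method. There, Brézis and Lions [7] proved weak convergence in every Hilbert space when the squares of the steps are not summable, and a plane rotation shows that this condition is needed. For monotone flows with two time scales, Attouch and Czarnecki [4] proved ergodic convergence under an integrability condition.

These results suggest the condition $\sum t_n^2=\infty$. We show that it is correct in finite dimensions but not in general. For $t_n=s_n=n^{-p}$, $p\geq0$, and constant remaining parameters, the answer under the assumptions of Sects. 2–3 is as follows.

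| Class of problems | Weak convergence to a solution always holds if and only if |
|---|---|
| Finite-dimensional space | $p\le 1/2$ |
| Hilbert space, both bifunctions monotone | $p\le 1/4$ |
| Hilbert space, first bifunction pseudomonotone with respect to its solution set | $p=0$ |

The first row is elementary. To our knowledge, the other two are new. The exponent $1/4$ has a simple explanation. Monotonicity prevents the iterates from moving appreciably during $\sqrt n$ consecutive steps near step $n$. Each step spent away from the fixed point set uses about $t_n^2$ of a finite budget. Hence $\sqrt n\,t_n^2$ decides whether infinitely many excursions are possible.

The convergence proof uses the idea of almost nonexpansive sequences from Djafari Rouhani [10]. The examples use three known devices: extending a prescribed orbit by Kirszbraun's theorem [11], moving slowly along a curve on the unit sphere [6, 14], and following a continuous trajectory by resolvent steps [12]. In those works the iterates converge weakly. The additional ingredient here is a curve that returns infinitely often toward one fixed direction while remaining compatible with monotonicity.

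Section 2 contains preliminaries. Section 3 proves the convergence theorem, and Sect. 4 proves its sharpness. Section 5 gives the pseudomonotone example.

## 2 Preliminaries

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Let $\mathcal T=\{T(t)\}$ and $\mathcal S=\{S(s)\}$ be strongly continuous nonexpansive semigroups on $C$ and $Q$. Their means
$$\overline T_tx=\frac1t\int_0^tT(u)x\,du,\qquad \overline S_sx=\frac1s\int_0^sS(u)x\,du$$
are nonexpansive. A semigroup is called trivial if all its members are the identity.

We assume that $G:Q\times Q\to\mathbb R$ satisfies:

- (A1) $G(u,u)=0$;
- (A2) $G$ is monotone, that is, $G(u,v)+G(v,u)\le0$;
- (A3) $G(\cdot,v)$ is upper hemicontinuous;
- (A4) $G(u,\cdot)$ is convex and lower semicontinuous.

Write $\mathrm{EP}(C,F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}$. We assume that $F:C\times C\to\mathbb R$ satisfies:

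- (B1) $F(x,x)=0$;
- (B2) $F(y,x^*)\le0$ for all $y\in C$ and $x^*\in\mathrm{EP}(C,F)$;
- (B3) $F$ is jointly weakly sequentially continuous;
- (B4) $F(x,\cdot)$ is convex and subdifferentiable;
- (B5) $F(x,y)+F(y,z)\ge F(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$, with constants $c_1,c_2>0$.

Condition (B2) is pseudomonotonicity with respect to the solution set. It holds whenever $F$ is monotone. We always assume that
$$\Gamma=\{x\in\mathrm{EP}(C,F)\cap\mathrm{Fix}(\mathcal T):Ax\in\mathrm{EP}(Q,G)\cap\mathrm{Fix}(\mathcal S)\}\ne\emptyset .$$
The letters $K$ and $c$ denote positive constants that may change from line to line.

**Lemma 2.1** ([8, 13]) *For $r>0$ and $u\in H_2$ there is a unique $w=T_r^Gu\in Q$ such that $G(w,v)+r^{-1}\langle v-w,w-u\rangle\ge0$ for all $v\in Q$. The mapping $T_r^G$ is firmly nonexpansive, $\mathrm{Fix}(T_r^G)=\mathrm{EP}(Q,G)$, and*
$$\|T_{r'}^Gu-T_r^Gu\|\le|r'/r-1|\,\|u-T_r^Gu\|\qquad(r'>0).$$

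**Lemma 2.2** (see [5]) *The following hold in a Hilbert space.*

(i) *If $N$ is nonexpansive on a closed convex set, $x_n\rightharpoonup x$ and $x_n-Nx_n\to0$, then $Nx=x$.*

(ii) *If $\|x_n-x^*\|$ converges for each $x^*$ in a nonempty set that contains all weak cluster points of $\{x_n\}$, then $\{x_n\}$ converges weakly to a point of that set.*

(iii) *A nonexpansive mapping defined on any subset has a nonexpansive extension to the whole space.*

The next lemma replaces the lemma of [16] for short means.

**Lemma 2.3** *Let $z\in C$, $t>0$ and $\delta=\|z-\overline T_tz\|$. Then:*

(i) *$\|z-T(s)z\|\le8(1+4s/t)\delta$ for all $s\ge0$;*

(ii) *$\|\overline T_{t'}z-\overline T_tz\|\le104\,|\log(t'/t)|\,\delta$ whenever $|\log(t'/t)|\le1$.*

*Proof* Put $d(s)=\|z-T(s)z\|$. Since $\|T(s)z-T(u)z\|\le d(|s-u|)$, the variance identity gives
$$\delta^2=\frac1t\int_0^td(s)^2ds-\frac1{2t^2}\int_0^t\!\!\int_0^t\|T(s)z-T(u)z\|^2\,ds\,du\ \ge\ \frac1{t^2}\int_0^ts\,d(s)^2ds .$$
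Hence $\int_{t/2}^td\le t\delta$ by the Cauchy–Schwarz inequality. For $s\le t/4$, average the inequality $d(s)\le d(u+s)+d(u)$ over $u\in[t/2,3t/4]$. This gives $d(s)\le8\delta$, and (i) follows because $d$ is subadditive.

For $u\le3t$, the derivative $\frac{d}{du}\overline T_uz=(T(u)z-\overline T_uz)/u$ has norm at most $u^{-1}\sup_{s\le3t}d(s)\le104\delta/u$. Integration gives (ii). □

We also use the following fact, which follows by induction. If $d_1=0$ and $0\le d_{n+1}\le(d_n^2+\sigma_n^2)^{1/2}+\eta_n$ with $\eta_n\ge0$, then
$$\sup_nd_n\le\Big(\sum\sigma_n^2\Big)^{1/2}+\sum\eta_n. \tag{1}$$

## 3 Weak convergence results

**Algorithm 3.1** ([3]) Choose $x_1\in C$ and compute
$$\begin{aligned}
y_n&=\arg\min\{\lambda_nF(x_n,y)+\tfrac12\|y-x_n\|^2:y\in C\},\\
z_n&=\arg\min\{\lambda_nF(y_n,z)+\tfrac12\|z-x_n\|^2:z\in C\},\\
v_n&=M_nz_n,\qquad\text{where } M_n=(1-\alpha_n)I+\alpha_n\overline T_{t_n},\\
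u_n&=T^G_{r_n}Av_n,\\
x_{n+1}&=P_C\big(v_n+\xi A^*(\overline S_{s_n}u_n-Av_n)\big).
\end{aligned}$$

Throughout, $t_n,s_n>0$ and the following control conditions hold:

- (C1) $\{\lambda_n\}$ lies in a compact subset of $(0,\min\{\frac1{2c_1},\frac1{2c_2}\})$;
- (C2) $\{\alpha_n\}$ lies in a compact subset of $(0,1)$, and $\inf r_n>0$;
- (C3) $\xi>0$ and $\xi\|A\|^2<1$.

These are the conditions of [3] without the requirement on the times. Put
$$\delta_n=\|x_n-y_n\|+\|y_n-z_n\|+\|z_n-\overline T_{t_n}z_n\|+\|u_n-Av_n\|+\|\overline S_{s_n}u_n-Av_n\| .$$

For $y\in C$, the optimality conditions for $y_n$ and $z_n$ read
$$\lambda_n[F(x_n,y)-F(x_n,y_n)]\ge\langle x_n-y_n,y-y_n\rangle, \tag{2}$$
$$\lambda_n[F(y_n,y)-F(y_n,z_n)]\ge\langle x_n-z_n,y-z_n\rangle .$$
Take $y=z_n$ in (2) and use (B5). Together with the second inequality, this gives
$$\lambda_nF(y_n,y)\ge\langle x_n-z_n,y-z_n\rangle+\langle x_n-y_n,z_n-y_n\rangle-\lambda_nc_1\|x_n-y_n\|^2-\lambda_nc_2\|y_n-z_n\|^2. \tag{3}$$

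**Lemma 3.1** ([2, 3, 9]) *For every $x^*\in\Gamma$,*
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-c\delta_n^2 .$$
*In particular, all iterates are bounded and $\sum\delta_n^2<\infty$. Moreover, $\|x_{n+1}-x_n\|\le K\delta_n$.*

*Proof* We add the three estimates
$$\begin{aligned}
\|z_n-x^*\|^2&\le\|x_n-x^*\|^2-(1-2\lambda_nc_1)\|x_n-y_n\|^2-(1-2\lambda_nc_2)\|y_n-z_n\|^2,\\
\|v_n-x^*\|^2&\le\|z_n-x^*\|^2-\alpha_n(1-\alpha_n)\|z_n-\overline T_{t_n}z_n\|^2,\\
\|x_{n+1}-x^*\|^2&\le\|v_n-x^*\|^2-\xi(1-\xi\|A\|^2)\|\overline S_{s_n}u_n-Av_n\|^2-\xi\|u_n-Av_n\|^2 .
\end{aligned}$$
The first follows from (3) with $y=x^*$ and (B2). The second follows from the identity for the norm of a convex combination. The third is [3, Eq. (10)], which uses only that $\overline S_{s_n}$ is nonexpansive and $T^G_{r_n}$ is firmly nonexpansive. The last assertion follows from the algorithm, since $v_n\in C$. □

**Lemma 3.2** *If $\delta_n/\min\{1,t_n,s_n\}\to0$ and $x_n\rightharpoonup x$ along a sequence of indices, then $x\in\Gamma$.*

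*Proof* Along these indices, $y_n,z_n,v_n\rightharpoonup x$ and $u_n\rightharpoonup Ax$. By (2), (B1) and (B3), $x\in\mathrm{EP}(C,F)$. Lemma 2.3(i) gives $z_n-T(s)z_n\to0$ and $u_n-S(s)u_n\to0$ for every $s$. With $r=\inf r_n$, Lemma 2.1 gives $\|Av_n-T_r^GAv_n\|\le2\delta_n$. Now apply Lemma 2.2(i). □

**Remark 3.1** Three cases are immediate.

(a) If $\inf_n\min\{t_n,s_n\}>0$, then $\{x_n\}$ converges weakly to a point of $\Gamma$, by Lemma 2.2(ii).

(b) If $\sum\min\{1,t_n,s_n\}^2=\infty$, then Lemma 3.2 applies to some subsequence. When $\dim H_1<\infty$, Lemma 3.1 then gives convergence of the whole sequence to a point of $\Gamma$.

(c) If $\sum t_n^2<\infty$, the method fails in the plane. Take $C=Q=\mathbb C$, $A=I$, $F=G=0$, $\mathcal S$ trivial and $T(t)x=\exp(it)x$. Then $\Gamma=\{0\}$, and $M_n$ is multiplication by a nonzero number with real part at least $1-t_n^2/6$. Thus $\inf|x_n|>0$ whenever $x_1\ne0$.

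Call a positive sequence $\{\pi_n\}$ *$\kappa$-regular* if $\log(\pi_{n+1}/\pi_n)=O(n^{-\kappa})$. Constants and powers of $n$ are $1$-regular.

**Theorem 3.1** *Let $F$ be monotone and let $0<\kappa\le1$. Assume (C1)–(C3), assume that $\{\lambda_n\},\{\alpha_n\},\{r_n\},\{t_n\},\{s_n\}$ are $\kappa$-regular, and assume that*
$$\liminf_{n\to\infty}n^{\kappa/4}\min\{t_n,s_n\}>0. \tag{4}$$
*Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 3.1 converge weakly to a point of $\Gamma$.*

*Proof* The proof has three steps. Let $\nu_{nm}$ be the sum of $|\log(\pi_n/\pi_m)|$ over the five control sequences.

*Step 1.* If $\nu_{nm}\le1$, then
$$\|x_{n+1}-x_{m+1}\|^2\le\|x_n-x_m\|^2+K(\delta_n^2+\delta_m^2+\nu_{nm}\delta_m). \tag{5}$$

Inequality (3) with $y=y_m$ gives
$$F(y_n,y_m)\ge\lambda_n^{-1}\langle x_n-z_n,z_m-z_n\rangle-K(\delta_n^2+\delta_m^2).$$
Add the same inequality with $n$ and $m$ exchanged, use the monotonicity of $F$, and multiply by $\lambda_n$. Since the iterates are bounded, we obtain
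$$\langle(x_n-z_n)-(x_m-z_m),z_n-z_m\rangle\ge-K(\delta_n^2+\delta_m^2+\nu_{nm}\delta_m).$$
Consequently,
$$\|z_n-z_m\|^2\le\|x_n-x_m\|^2+K(\delta_n^2+\delta_m^2+\nu_{nm}\delta_m). \tag{6}$$

Write $x_{n+1}=U_nM_nz_n$, where $U_n=P_C(I-\xi A^*(I-\overline S_{s_n}T^G_{r_n})A)$. The mapping $I-\overline S_{s_n}T^G_{r_n}$ is $\frac12$-inverse strongly monotone, so $U_n$ is nonexpansive by (C3). Lemmas 2.1 and 2.3(ii) give
$$\|M_nz_m-M_mz_m\|\le\|\overline T_{t_n}z_m-\overline T_{t_m}z_m\|+|\alpha_n-\alpha_m|\delta_m\le K\nu_{nm}\delta_m,$$
$$\|U_nv_m-U_mv_m\|\le\xi\|A\|\big(\|T^G_{r_n}Av_m-u_m\|+\|\overline S_{s_n}u_m-\overline S_{s_m}u_m\|\big)\le K\nu_{nm}\delta_m .$$
Hence $\|x_{n+1}-x_{m+1}\|\le\|z_n-z_m\|+K\nu_{nm}\delta_m$. Squaring and using (6) proves (5).

*Step 2.* With $L_N=\lceil N^{\kappa/2}\rceil$,
$$\lim_{N\to\infty}\ \max_{0\le l\le L_N}\|x_{N+l}-x_N\|=0. \tag{7}$$

Let $N$ be large. Put $m=\lceil N^\kappa/2\rceil$ and $\Delta_N=\sum_{i\ge N/3}\delta_i^2$, so that $\Delta_N\to0$. Fix $l\le L_N$. By the Cauchy–Schwarz inequality,
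$$\sum_{n=N-m}^{N-1}\|x_{n+l}-x_n\|^2\le Kl^2\Delta_N .$$
Since $l^2\le Km$, some $n\in[N-m,N)$ satisfies $\|x_{n+l}-x_n\|^2\le K\Delta_N$.

For $n\le i<N$, regularity gives $\nu_{i,i+l}\le KN^{-\kappa/2}\le1$. Summing (5) over these pairs yields
$$\|x_{N+l}-x_N\|^2\le K\Delta_N+KN^{-\kappa/2}\sqrt{m\Delta_N}\le K(\Delta_N+\sqrt{\Delta_N}).$$
The constant does not depend on $l$ or $N$, so (7) holds.

*Step 3.* Every weak cluster point of $\{x_n\}$ lies in $\Gamma$.

Choose $n(N)\in[N,N+L_N]$ with $\delta_{n(N)}^2\le\Delta_NN^{-\kappa/2}$. By (4), $\delta_n/\min\{1,t_n,s_n\}\to0$ along $n=n(N)$. By (7), $x_{n(N)}-x_N\to0$. Lemma 3.2 proves the claim.

Lemmas 3.1 and 2.2(ii) now give weak convergence of $\{x_n\}$. The sequences $\{y_n\}$ and $\{z_n\}$ have the same limit because $\delta_n\to0$. □

## 4 Divergence results

By Remark 3.1(c), only the case $\sum t_n^2=\infty$ needs attention. Let $H=\mathbb R^2\oplus L^2(\mathbb R)$, and let $e,f$ be the standard basis of $\mathbb R^2$. Define $Be=f$, $Bf=-e$ and $B=0$ on $L^2(\mathbb R)$. From now on $T(t)=\exp(tB)$, which rotates the plane and fixes its orthogonal complement.

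**Theorem 4.1** *Let $t_n\to0$, $\sum t_n^2=\infty$ and $0<\xi<1$. Take $C=Q=H$, $A=I$, $F=0$ and $\mathcal S$ trivial. In each of the following cases there are a starting point and a bifunction $G$, induced by an inverse strongly monotone operator, such that $0\in\Gamma$ and the sequence $\{x_n\}$ of Algorithm 3.1 does not converge weakly.*

(i) *$\{t_n\}$ is nonincreasing, $\liminf n^{1/4}t_n=0$, and $\alpha_n$ and $r_n$ are any constants satisfying (C2).*

(ii) *$\{t_n\}$ is nonincreasing, $\liminf n^{\kappa/4}t_n=0$ with $0<\kappa<1$, $\alpha_n$ is constant, and $\{r_n\}\subset[1,\infty)$ is a suitably chosen $\kappa$-regular sequence.*

(iii) *$\{t_n\}$ satisfies no further condition, $\{\alpha_n\}$ is any sequence satisfying (C2), and $\{r_n\}\subset[1,\infty)$ is suitably chosen.*

We first construct the curve that the iterates will follow. Put $\tau_n=\alpha_nt_n/2$. The operator $M_n$ is linear, equals the identity on $L^2(\mathbb R)$, and satisfies
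$$\|M_n\|\le1,\qquad\|M_n-I\|\le t_n,\qquad\|M_n-I-\tau_nB\|\le t_n^2. \tag{8}$$

Fix a smooth even function $\psi\ge0$ that is supported in $[-\frac12,\frac12]$, is nonincreasing on $[0,\infty)$, and has $\|\psi\|_{L^2}=1$. Put $\psi_\theta=\psi(\cdot-\theta)$ and $k(h)=\langle\psi_0,\psi_h\rangle$.

The function $k$ is smooth and even, and it vanishes for $|h|\ge1$. It is nonincreasing on $[0,\infty)$, because $\psi$ is a mixture of indicators of centered intervals. Also $k(0)=1$ and $k''(0)<0$. Hence, for some $h_0>0$,
$$-k'(h)\ge ch\quad(0\le h\le h_0),\qquad 1-k(h)\ge c\min\{1,h^2\}\quad(h\in\mathbb R). \tag{9}$$

Let $\beta_j\in(0,1]$ and $\vartheta_{j+1}\ge\vartheta_j+8$ for $j\ge1$. Put $J_j=[\vartheta_j-1,\vartheta_j+1]$ and define
$$a_j(\theta)=\tfrac35k(\theta-\vartheta_j),\qquad a=\sum_ja_j,\qquad\Phi(\theta)=\psi_\theta-\tfrac13\sum_ja_j(\theta)\psi_{\vartheta_j},$$
$$\Psi=ae+\Phi,\qquad Z=\Psi-\sum_j\beta_ja_j'\,f,\qquad Y=\sum_j\beta_j^{-1}a_j\,f-\Phi' .$$
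The curves $\Phi,\Psi,Z$ and their first two derivatives are bounded by constants that depend only on $\psi$. The coordinate $\langle Z,e\rangle=a$ equals $3/5$ at each $\vartheta_j$ and vanishes outside $\bigcup J_j$.

**Lemma 4.1** *For all $\theta$ and $\eta$,*
$$\langle\Psi(\theta),\Psi(\eta)\rangle=k(\theta-\eta)+\sum_{i\ne j}a_i(\theta)a_j(\eta), \tag{10}$$
$$\langle Y(\theta),Z(\eta)\rangle=-k'(\theta-\eta)+\sum_ja_j'(\theta)a_j(\eta)-\sum_{i,j}\frac{\beta_j}{\beta_i}a_i(\theta)a_j'(\eta). \tag{11}$$
*In particular, $\|\Psi(\theta)\|=1$ and $\langle Y(\theta),Z(\theta)\rangle=0$. Moreover, for $\rho\ge0$,*
$$\|M_nZ(\theta)-\rho Y(\theta)-Z(\theta+\rho)\|\le K\rho^2+K\sum_j\mathbf 1_{J_j}(\theta)\Big(t_n^2+\Big|\tau_n-\frac\rho{\beta_j}\Big|+\beta_j\rho\Big). \tag{12}$$

*Proof* The vectors $\psi_{\vartheta_j}$ are orthonormal, and $\langle\psi_\theta,\psi_{\vartheta_j}\rangle=\frac53a_j(\theta)$. Therefore
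$$\langle\Phi(\theta),\Phi(\eta)\rangle=k(\theta-\eta)-\sum_ja_j(\theta)a_j(\eta).$$
This identity gives (10), and its derivative in $\theta$ gives (11).

Outside $\bigcup J_j$ we have $M_nZ=Z$ and $Y=-Z'$. On $J_j$ we have
$$\beta_j^{-1}BZ-Y=\Psi'=Z'+\beta_ja_j''f .$$
Now (12) follows from (8) and Taylor's formula. □

**Proposition 4.1** *Assume (C2) and $0<\xi<1$. Suppose there are finite intervals of integers $I_j$, with $\min I_j\to\infty$, and numbers $\gamma_j>0$ such that*
$$\sum_{I_j}t_n\to\infty,\qquad\sum_{I_j}t_n^2\to0,\qquad\sum_{I_j}|\tau_n-\gamma_jr_n|\to0,\qquad\frac{\sum_{n\le\max I_j}r_n^2}{(\sum_{I_j}r_n)^2}\to0. \tag{13}$$
*Then the conclusion of Theorem 4.1 holds.*

*Proof* Let $\varepsilon>0$ be small and put $\varepsilon_j=2^{-j}\varepsilon$. All constants below are independent of $\varepsilon$.

*Step 1.* Choice of the curve and its speed.

Put $\omega_j=8/\sum_{I_j}r_n$, $\beta_j=\omega_j/\gamma_j$, $m_j=\max I_j$ and $m_0=0$. By (13), $\beta_j\to0$ and $\gamma_j^2\sum_{I_j}r_n^2\to0$. Since $\inf r_n>0$, also $\gamma_j\to0$ and $\gamma_j^2/\omega_j\to0$.

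Passing to a subsequence, we may assume that $m_j<\min I_{j+1}$, that each of the numbers
$$\beta_j,\qquad\gamma_j,\qquad\frac{\gamma_j^2}{\omega_j},\qquad\omega_j^2\sum_{n\le m_j}r_n^2,\qquad\sum_{I_j}\big(t_n^2+\gamma_j^2r_n^2+|\tau_n-\gamma_jr_n|\big) \tag{14}$$
is at most $\varepsilon_j$, and that
$$\beta_{j+1}\le\varepsilon_j^2\beta_j,\qquad\gamma_{j+1}\le\varepsilon_j^2\gamma_j. \tag{15}$$

Set $\rho_n=\omega_jr_n$ for $m_{j-1}<n\le m_j$. Then $\sum\rho_n^2\le\varepsilon$ and $\sum_{I_j}\rho_n=8$. Define
$$\theta_1=0,\qquad\theta_{n+1}=\theta_n+\rho_n,\qquad\vartheta_j=\theta_{\min I_j}+4 .$$
Note that $|\theta_n-\vartheta_j|\le2$ implies $n\in I_j$.

Let $\omega$ be the piecewise affine function on $[0,\infty)$ with $\omega(\theta_n)=\rho_n/r_n$. It is nonincreasing, has Lipschitz constant at most $1/\inf r_n$, and equals $\omega_j$ on $J_j$. Put
$$q(\theta)=\omega(\theta)+\sum_j\sqrt{\varepsilon_j\omega_j}\,(2-|\theta-\vartheta_j|)_+,\qquad W=\omega Y+q^2\Psi .$$
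The function $q$ is bounded and Lipschitz. By (14),
$$q^2\ge\varepsilon_j\omega_j\ge\gamma_j^2\ \text{ on }J_j,\qquad\sum_nr_nq(\theta_n)^2\le K\varepsilon. \tag{16}$$

*Step 2.* There is an inverse strongly monotone $V:H\to H$ with $V0=0$ and $VZ(\theta)=W(\theta)$ for all $\theta\ge0$.

Let $0\le\theta<\eta$. Put $h=\min\{1,\eta-\theta\}$ and $\bar q^2=q(\theta)^2+q(\eta)^2$. We use (11). The terms with $i=j$ cancel, because $\omega$ is constant on each $J_j$. This leaves
$$\langle W(\theta)-W(\eta),Z(\theta)-Z(\eta)\rangle=(\omega(\theta)-\omega(\eta))k'(\theta-\eta)+\bar q^2\big(1-\langle\Psi(\theta),\Psi(\eta)\rangle\big)+E .$$
Here $E=0$ unless $\theta\in J_i$ and $\eta\in J_j$ with $i<j$. In that case $h=1$ and
$$E=\omega_i\frac{\beta_j}{\beta_i}a_i(\theta)a_j'(\eta)+\omega_i\frac{\gamma_j}{\gamma_i}a_j(\eta)a_i'(\theta),$$
so $|E|\le K\varepsilon\bar q^2$ by (15) and (16).

By (9), (10) and $0\le a\le3/5$, we have $1-\langle\Psi(\theta),\Psi(\eta)\rangle\ge ch^2$. Thus, for small $\varepsilon$,
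$$\langle W(\theta)-W(\eta),Z(\theta)-Z(\eta)\rangle\ge(\omega(\theta)-\omega(\eta))k'(\theta-\eta)+c\bar q^2h^2, \tag{17}$$
and both terms on the right are nonnegative.

On the other hand, $W=\sum_j\gamma_ja_jf-\omega\Phi'+q^2\Psi$. Hence (16) and $\omega\le q$ give
$$\|W(\theta)-W(\eta)\|\le K(\omega(\theta)-\omega(\eta))+K\bar qh .$$
If $\eta-\theta\le h_0$, then $\omega(\theta)-\omega(\eta)\le Kk'(\theta-\eta)$ by (9). Otherwise $\omega(\theta)-\omega(\eta)\le K\bar qh$. In both cases (17) yields
$$\|W(\theta)-W(\eta)\|^2\le K_0\langle W(\theta)-W(\eta),Z(\theta)-Z(\eta)\rangle$$
for some constant $K_0$. After increasing $K_0$, we also have $\|W\|^2\le K_0q^2=K_0\langle W,Z\rangle$.

Therefore the assignment $0\mapsto0$, $Z(\theta)\mapsto Z(\theta)-2W(\theta)/K_0$ is well defined and nonexpansive. Extend it to a nonexpansive mapping $N$ on $H$ by Lemma 2.2(iii), and take $V=\frac{K_0}2(I-N)$.

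*Step 3.* The iterates stay near the curve.

Let $G(u,v)=\xi^{-1}\langle Vu,v-u\rangle$. Then (A1)–(A4) hold, $0\in\Gamma$, and the algorithm reads
$$v_n=M_nx_n=u_n+\xi^{-1}r_nVu_n,\qquad x_{n+1}=v_n-r_nVu_n .$$
Put $Z_n=Z(\theta_n)$ and $W_n=r_nW(\theta_n)$, and start at $x_1=Z_1$. With $d=r_nVu_n-W_n$ and $g_n=\xi^{-1}W_n+Z_n-M_nZ_n$, we have
$$M_n(x_n-Z_n)=(u_n-Z_n)+\xi^{-1}d+g_n,\qquad\langle d,u_n-Z_n\rangle\ge0 .$$
It follows that
$$\begin{aligned}
\|x_{n+1}-(M_nZ_n-W_n)\|^2&=\|M_n(x_n-Z_n)-d\|^2\\
&\le\|x_n-Z_n\|^2-\|d\|^2+2\|d\|\|g_n\|\\
&\le\|x_n-Z_n\|^2+\|g_n\|^2 .
\end{aligned}$$

Since $W_n=\rho_nY(\theta_n)+r_nq(\theta_n)^2\Psi(\theta_n)$,
$$\|g_n\|\le K\Big(\rho_n+r_nq(\theta_n)^2+\sum_j\mathbf 1_{I_j}(n)(\gamma_jr_n+t_n)\Big).$$
Thus $\sum\|g_n\|^2\le K\varepsilon$ by (14) and (16). On $I_j$ we have $\rho_n/\beta_j=\gamma_jr_n$, so (12), (14) and (16) also give
$$\sum_n\|M_nZ_n-W_n-Z_{n+1}\|\le K\varepsilon .$$
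By (1), $\sup\|x_n-Z_n\|\le K\sqrt\varepsilon\le1/10$ for small $\varepsilon$.

Finally, $\theta_n\to\infty$ and $\rho_n\to0$. Hence
$$\liminf\langle x_n,e\rangle\le\tfrac1{10}<\tfrac12\le\limsup\langle x_n,e\rangle, \tag{18}$$
and $\{x_n\}$ has no weak limit. □

It remains to find the intervals.

**Lemma 4.2** *Let $0\le\kappa\le1$. Suppose that $\{t_n\}$ is nonincreasing, $\sum t_n^2=\infty$ and $\liminf n^{\kappa/4}t_n=0$. Then there are intervals of integers $I_j=[n_j,n_j+\ell_j)$, with $n_j\to\infty$, such that*
$$\ell_jt_{n_j}\to\infty,\qquad\ell_jt_{n_j}^2\to0,\qquad\sum_{I_j}|t_n-t_{n_j}|\to0,\qquad\frac{n_j^\kappa}{\ell_j^2}\to0,\qquad\frac{\ell_j}{n_j}\to0 .$$

*Proof* Put $b_i=2^it_{2^i}$. The hypotheses imply that $\{b_i\}$ is unbounded and $\liminf2^{-i(1-\kappa/4)}b_i=0$.

Given $j$, choose $i_0\ge j$ such that $b=\max\{j,b_{i_0}\}$ satisfies $2^{-i_0(1-\kappa/4)}b\le1/j$. Let $i\ge i_0$ be the first index with $b_{i+1}\ge b$. Then $b_i\le b\le b_{i+1}$, so $N=2^i$ and $t=t_N$ satisfy
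$$t_{2N}\ge t/2,\qquad Nt\ge j/2,\qquad N^{\kappa/4}t\le1/j .$$
As $j\to\infty$, it follows that $\max\{N^{\kappa/2},t^{-1}\}=o(\min\{t^{-2},\sqrt{N/t}\})$. Let $\ell_j$ be the integer part of the geometric mean of this maximum and this minimum. Then $\ell_j=o(N)$.

Among $\lfloor N/\ell_j\rfloor$ consecutive intervals of length $\ell_j$ in $[N,2N)$, there is one on which $t_n$ drops by at most $2t\ell_j/N$. Take it as $I_j$. Then $\sum_{I_j}|t_n-t_{n_j}|\le2t\ell_j^2/N\to0$. The other limits follow from the choice of $\ell_j$. □

*Proof of Theorem 4.1* We verify (13) in each case.

(i) Use Lemma 4.2 with $\kappa=1$, and put $\gamma_j=\tau_{n_j}/r_{n_j}$.

(ii) Use Lemma 4.2, and pass to a subsequence with $\ell_j\le n_j$ and $n_{j+1}\ge4n_j$. Put $r_1=1$. Let $r_{n+1}=(1+n_j^{-\kappa})r_n$ if $n_j/2\le n<n_j$, and let $r_{n+1}=r_n$ otherwise. This sequence is $\kappa$-regular and is constant on each $I_j$. Moreover,
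$$\sum_{n<n_j}(r_n/r_{n_j})^2\le n_j^\kappa+n_j(1+n_j^{-\kappa})^{2-n_j}=O(n_j^\kappa).$$
So (13) holds with $\gamma_j=\tau_{n_j}/r_{n_j}$.

(iii) Since $t_n\to0$ and $\sum t_n=\infty$, there are successive disjoint intervals with $j\le\sum_{I_j}t_n\le j+1$ and $\max_{I_j}t_n\le j^{-2}$. Put $r_n=1$ outside these intervals and $r_n=\tau_n/\gamma_j$ on $I_j$. Choose $\gamma_j$ inductively so small that $r_n\ge1$ on $I_j$ and $(\sum_{I_j}r_n)^2\ge j\sum_{n<\min I_j}r_n^2$. Then (13) holds. □

## 5 A pseudomonotone example

We now show that monotonicity of $F$ in Theorem 3.1 cannot be replaced by (B2), however slowly the times decrease. The example adds one coordinate that acts as a clock.

**Theorem 5.1** *Let $\lambda_n=\lambda>0$, $\alpha_n=\alpha\in(0,1)$ and $0<\xi<1$. Let $\{t_n\}$ be nonincreasing, with $t_n\to0$ and $\sum t_n^2=\infty$. There is a problem satisfying (B1)–(B5) and (C1), with $A=I$, $G=0$, $\mathcal S$ trivial and $0\in\Gamma$, for which some sequence generated by Algorithm 3.1 does not converge weakly.*

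*Proof* Take the intervals of Lemma 4.2 with $\kappa=0$. Put
$$\gamma_j=\tau_{n_j},\qquad\omega_j=8/\ell_j,\qquad\beta_j=\omega_j/\gamma_j,\qquad n_0=1 .$$
Let $\varepsilon>0$ be small. Passing to a subsequence, assume that $\{\omega_j\}$ decreases, that $n_j\ge n_{j-1}+3\ell_j$, and that
$$\beta_j+\gamma_j+\frac{\gamma_j^2}{\omega_j}+\sum_{I_j}\big(t_n^2+|\tau_n-\gamma_j|\big)\le\varepsilon\exp(-10j). \tag{19}$$
We use the curves of Sect. 4 with these $\beta_j$ and with $\vartheta_j=10j$.

*Step 1.* Construction of the clock.

Let $\omega$ be continuous and affine between consecutive integers, and equal to $\omega_1$ at $0,1,2$. At the integers $10j-7,\dots,10j+2$ let it equal $\omega_j$, except that $\omega(10j-5)=h_j\in[0,\omega_j]$. Define $\theta_1=0$ and
$$\theta_n'=\theta_n-\log(1-\omega(\theta_n)),\qquad\theta_{n+1}=\theta_n-\log\big(1-\omega(\theta_n')(1-\omega(\theta_n))\big). \tag{20}$$

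Put $\rho_n=\theta_{n+1}-\theta_n$. Let $\bar\omega_n=\omega_j$ if $10j-2\le\theta_n<10j+8$, and let $\bar\omega_n=\omega_1$ if $\theta_n<8$. On $[\theta_n,\theta_n+1]$, both $\omega$ and $|\omega'|$ are at most $\bar\omega_n$. Therefore
$$\text{each of }\ \theta_n'-\theta_n,\quad\omega(\theta_n'),\quad\rho_n\ \text{ equals }\ \omega(\theta_n)(1+O(\bar\omega_n)). \tag{21}$$
In particular, $\omega(\theta_n)/2\le\rho_n\le2\omega(\theta_n)$.

We choose $h_1,h_2,\dots$ successively so that $\theta_{n_j}=10j-2$. If $h_j=0$, the sequence never passes $10j-5$. If $h_j=\omega_j$, then after step $n_{j-1}$ it advances by at least $4/\ell_j$ per step until it reaches $10j-2$, so $\theta_{n_j}\ge10j-2$. By continuity, some $h_j>0$ gives equality. Later choices do not change the sequence up to step $n_j$. With these choices, $\theta_n\in J_j$ implies $n\in I_j$.

*Step 2.* Construction of $F$.

Put $Z_n=Z(\theta_n)$ and $X=Z-ae$. Then $\|X\|\ge4/5$ and $X(\theta_n)\rightharpoonup0$. Define
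$$L(\theta)x=\frac{\langle x,X(\theta)\rangle Y(\theta)-\langle x,Y(\theta)\rangle X(\theta)}{\|X(\theta)\|^2}.$$
This operator is skew-adjoint and has finite rank. Its range lies in $e^\perp$, and $L(\theta)Z(\theta)=Y(\theta)$. Moreover, $\|L\|+\|L'\|$ is at most $K/\beta_j$ on $J_j$ and at most $K$ elsewhere.

Let $\{w_i\}$ be dense in $e^\perp$, and put
$$Dx=\sum_i\mu_i(\langle x,w_i\rangle-1)_+w_i .$$
Each summand vanishes at all but finitely many $Z_n$. We can therefore choose $\mu_i>0$ so that
$$\sum_i\mu_i\|w_i\|^2\le\varepsilon,\qquad\sum_n\|DZ_n\|\le\varepsilon. \tag{22}$$
The mapping $D$ is monotone and $\varepsilon$-Lipschitz, and it sends weakly convergent sequences to norm convergent ones. It vanishes on $\mathbb Re$, and $\langle Dx,x\rangle>0$ for $x\notin\mathbb Re$.

Let $H_1=H_2=Q=H\oplus\mathbb R$ and $C=\{x\in H:\|x\|\le4\}\times[0,1]$. Let $\mathcal T$ fix the last coordinate. Put $V_\theta=\omega(\theta)L(\theta)+D$ and
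$$V(x,\zeta)=(V_\theta x,\ \omega(\theta)\zeta)\quad\text{for }\zeta=\exp(-\theta),\qquad V(x,0)=(Dx,0).$$
On $[10j-2,10j+8]$, both $\omega L$ and its derivative have norm at most $K\gamma_j$. The bound $K\gamma_1$ holds on $[0,8]$. By (19), $\omega L$ is a $K\varepsilon$-Lipschitz function of $\zeta\in[0,1]$ in operator norm, with value $0$ at $\zeta=0$. The same holds for $\omega\zeta$.

Thus $V$ sends weakly convergent sequences in $C$ to norm convergent ones. For small $\varepsilon$, it is $\frac12$-Lipschitz and has norm at most $1$ on $C$. Hence $F(u,v)=\lambda^{-1}\langle Vu,v-u\rangle$ satisfies (B1) and (B3)–(B5) with $c_1=c_2=1/(4\lambda)$, and (C1) holds.

For $u=(x,\zeta)\in C$ and $u^*\in\mathbb Re\times\{0\}$,
$$\langle Vu,u-u^*\rangle=\langle Dx,x\rangle+\omega(\theta)\zeta^2\ge0,$$
where the last term is read as $0$ if $\zeta=0$. Equality holds only when $u\in\mathbb Re\times\{0\}$. Therefore $\mathrm{EP}(C,F)=C\cap(\mathbb Re\times\{0\})$, condition (B2) holds, and $0\in\Gamma$.

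*Step 3.* The iterates stay near the curve.

Start at $(Z_1,1)$. By Lemma 3.1, the iterates have norm at most $\sqrt2$. Hence the unconstrained extragradient steps remain in $C$. Their last coordinates are $\exp(-\theta_n')$ and $\exp(-\theta_{n+1})$, by (20). Writing $x_n,y_n,z_n$ for the components in $H$, we have
$$y_n=x_n-V_{\theta_n}x_n,\qquad z_n=x_n-V_{\theta_n'}y_n,\qquad x_{n+1}=M_nz_n .$$

Put $W_n=V_{\theta_n'}Z_n$, $d=V_{\theta_n'}y_n-W_n$ and $g_n=V_{\theta_n'}x_n-V_{\theta_n}x_n-W_n$. Since $V_{\theta'_n}$ is monotone and $\frac12$-Lipschitz,
$$\langle d,y_n-Z_n\rangle\ge0,\qquad\|d-(x_n-y_n)\|\le\tfrac12\|x_n-y_n\|+\|g_n\| .$$
It follows that
$$\begin{aligned}
\|z_n-(Z_n-W_n)\|^2&\le\|x_n-Z_n\|^2+\|d-(x_n-y_n)\|^2-\|x_n-y_n\|^2\\
&\le\|x_n-Z_n\|^2+2\|g_n\|^2 .
\end{aligned}$$

Let $\Lambda_n=1/\beta_j$ if $\theta_n\in[10j-2,10j+1]$, and let $\Lambda_n=1$ otherwise. By (21),
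$$\|g_n\|\le K\Lambda_n\rho_n+\|DZ_n\|,\qquad\|W_n-\rho_nY(\theta_n)\|\le K\Lambda_n\bar\omega_n\rho_n+\|DZ_n\| .$$
The sum of $\rho_n$ over the indices with $\theta_n$ in an interval of length $10$ is at most $11$. Consequently,
$$\sum_n\Lambda_n^2\rho_n^2\le K\sum_j\gamma_j^2/\omega_j,\qquad\sum_n\Lambda_n\bar\omega_n\rho_n\le K\sum_j\gamma_j .$$
If $\theta_n\in J_j$, then $n\in I_j$ and
$$|\rho_n/\beta_j-\gamma_j|\le K\gamma_j\omega_j,\qquad\|(M_n-I)\rho_nY(\theta_n)\|\le Kt_n\gamma_j .$$
For all other $n$, $(M_n-I)Y(\theta_n)=0$. Combining these bounds with (12), (19) and (22), we obtain
$$\sum_n\|g_n\|^2\le K\varepsilon,\qquad\sum_n\|M_n(Z_n-W_n)-Z_{n+1}\|\le K\varepsilon .$$
By (1), $\sup\|x_n-Z_n\|\le K\sqrt\varepsilon$. For small $\varepsilon$, (18) follows as before. □

**Corollary 5.1** *Fix constants $\lambda_n=\lambda>0$, $\alpha_n=\alpha\in(0,1)$, $r_n=r>0$ and $\xi\in(0,1)$. Let $t_n=s_n=n^{-p}$ with $p\ge0$. Consider the problems of Sect. 2 for which (C1) and (C3) hold. Algorithm 3.1 converges weakly to a point of $\Gamma$, from every starting point,*

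(i) *for all such problems with $\dim H_1<\infty$ if and only if $p\le1/2$;*

(ii) *for all such problems with $F$ monotone if and only if $p\le1/4$;*

(iii) *for all such problems if and only if $p=0$.*

*Proof* Remark 3.1(c) excludes $p>1/2$ in all three cases. Then (i) follows from Remark 3.1(b), (ii) from Theorems 3.1 and 4.1(i), and (iii) from Remark 3.1(a) and Theorem 5.1. □

## 6 Conclusion

We have determined how short the semigroup means in Algorithm 3.1 can be. For monotone bifunctions, constant remaining parameters and nonincreasing $1$-regular times $t_n=s_n$, weak convergence to a solution is guaranteed exactly when $\liminf n^{1/4}t_n>0$. For $\kappa$-regular controls the critical exponent is $\kappa/4$. Under (B2) alone, no nonincreasing sequence of times tending to zero guarantees convergence.

Two questions remain open. For $\kappa<1$ our example has unbounded resolvent parameters, and we have not determined the critical exponent when they must be bounded. We have also not determined it for bifunctions that are pseudomonotone on all of $C$.
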